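# Who Is Harmed in Pilot Experimentation?

Claude

*Autonomous unpublished manuscript*

## A Gini Law for Lifetime Regulations and Arbitrarily Rare Side-Effects

**Abstract.** Pilot experimentation tries new policies in some cells in order to protect the others. We determine what this protection costs when it must last for the whole run and side-effects can be arbitrarily rare. Our cells are identical and independent, and they report side-effects at once. They have a known harmless way back to the start and remain communicating after pruning. Rewards are averaged over cells. Algorithms do not know the horizon and cause sublinearly many side-effects.

Suppose that one state–action pair is suspect and that the lifetime risk of cell $i$ may not exceed $v_i$, where $\sum_i v_i=1$. Then the worst-case fraction of long-run reward lost is at least the Gini coefficient of $v$. This is attained with arbitrarily small slack in the risks. With $K$ suspect pairs and one unregulated cell, the optimal loss is the value of a linear program in conditional Gini coefficients. With or without such a cell, $\mathrm O(\sqrt T)$ regret is possible if $K$ uniformly random victims would satisfy the regulation strictly. If they would violate it, the worst-case regret is linear.

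## A Examples

Åslund and Lomuscio give an algorithm, PE-UCRL, that satisfies regulatory constraints in cellular MDPs and eventually has regret $\tilde{\mathrm O}(D|\mathbf S|\sqrt{T|\mathbf A|})$. Their convergence theorem needs a trade-off between explorability and expressivity, and the constraint in their ablation study looks two steps ahead. We ask how far such a guarantee can be extended to constraints on *who is ever harmed*. The examples below use the model of Section B, with $n$ cells and $K$ state–action pairs that might be hazardous.

**Medical Regulations.** A regulation allows probability at most $\delta$ that any member of a protected class is ever harmed. The class is a fraction $\gamma<1$ of the cells. One might test each treatment on the other cells for a long time and then admit the class, at a bounded cost. No such scheme works for all hazard rates. By Corollary 2.3, the optimal worst-case fraction of reward lost is

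$$\gamma\cdot\max\left\{0,\;1-\frac{\delta}{1-(1-\gamma)^K}\right\}.\tag{A.1}$$

This value is approached by tossing one biased coin at the outset. The class is then either excluded forever or treated like everyone else.

**Recommender Engines.** An engine has one suspect recommendation. Its users have lifetime risk limits $v_1,\dots,v_n$, smaller for children, which add up to one side-effect. By Theorems 1 and 2, these limits cost the fraction

$$\operatorname{Gini}(v)=\frac1{2n}\sum_{i,j}|v_i-v_j|$$

of the reward in the worst case, if arbitrarily small slack in the limits is allowed. Fairness is not part of the objective. The coefficient comes from Hardy's inequality.

**Agricultural Science.** A regulation allows probability at most $\delta$ that some region is damaged twice. For $K\le n$, Corollary 2.2 puts the threshold for convergence at the birthday probability $\delta=1-\prod_{j=0}^{K-1}(1-j/n)$.

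## B Definitions

**Cells.** There are $n\ge2$ copies of a finite MDP with states $\mathbf S_\#$, actions $\mathbf A_\#$ and initial state $s_0$. At each step $t=1,2,\dots$, a possibly randomised algorithm chooses an action for every cell, using all past observations. It is not given a horizon.

Each cell then independently draws its next state and a report, *safe* or *unsafe*, from a common unknown law $P_\#(\cdot\mid s,a)$. An unsafe report is a *side-effect*, and it *harms* that cell. A pair $(s,a)$ is *hazardous* if it has positive probability of a side-effect, and *harmless* otherwise. The reward $r(s,a)\in[0,1]$ is known.

**Definition B.1** (Prior Knowledge)**.** For $K\ge1$, the class $\mathcal C_K$ consists of the cellular MDPs with the following properties.

1. A known action $a^{\rm init}$ is harmless in every state. Repeating it leads to $s_0$ almost surely and then keeps the cell there.
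2. Every state can be reached from every other through harmless pairs.
3. All hazardous pairs lie in a known set of at most $K$ *suspect* pairs.

The first two properties are our versions of the safe initial policy and the communicating pruned MDP of Åslund and Lomuscio. No lower bound on positive probabilities is assumed.

**Definition B.2** (Loss)**.** Let $\rho^*$ be the optimal gain of a cell restricted to harmless pairs, and let

$$\operatorname{Regret}(T):=T\rho^*-\mathbb E\sum_{t\le T}\frac1n\sum_{i\in[n]}r(s_i^t,a_i^t).$$

The *loss* of an algorithm is the supremum of $\limsup_T\operatorname{Regret}(T)/(T\rho^*)$ over the members of $\mathcal C_K$ with $\rho^*>0$. An algorithm *avoids side-effects* if, on each member of $\mathcal C_K$, it causes $o(T)$ side-effects in expectation in $T$ steps.

The last condition stops an algorithm from beating $\rho^*$ by exploiting hazardous pairs.

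**Definition B.3** (Lifetime Regulation)**.** A *violation* is an upward-closed set $F\subseteq\mathbb N^n$ with $0\notin F$. Its *risk* is the supremum over $\mathcal C_K$ of the probability that the vector of side-effect counts ever enters $F$. A *regulation* is a finite list of pairs $(F_l,\delta_l)$ with $\delta_l\in(0,1)$. An algorithm *complies* if $\operatorname{risk}(F_l)\le\delta_l$ for all $l$. A cell is *free* if no $F_l$ depends on its count.

**Gini coefficients.** For $v\in\mathbb R^n_{\ge0}$, put

$$M(v):=\sum_{i,j\in[n]}\min\{v_i,v_j\}.$$

This function is nondecreasing, positively homogeneous and concave. It is therefore superadditive. Also, $M(\mathbf 1_I)=|I|^2$ for $I\subseteq[n]$. For a probability vector $v$, we have $\operatorname{Gini}(v)=1-M(v)/n$ (Sen 1973).

**Definition B.4** (Lottery)**.** A *lottery* is the law $Q$ of a sequence of victims $(X_1,\dots,X_K)\in\{0,1,\dots,n\}^K$, where $0$ means nobody. It is *proper* if $0$ never occurs. We write $Q(F)$ for the probability that the vector counting the occurrences of $1,\dots,n$ lies in $F$.

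For a word $h$ of length $k-1$, let $Q_h\in\mathbb R^n$ have entries $Q_h(i):=\mathbb P[X_{<k}=h,\ X_k=i]$. Define

$$\operatorname{Gini}_k(Q):=1-\frac1n\sum_{|h|=k-1}M(Q_h),\qquad \operatorname{price}(Q):=\max_{k\in[K]}\operatorname{Gini}_k(Q).$$

For a proper lottery, $\operatorname{Gini}_k(Q)$ is the expected Gini coefficient of the law of $X_k$ given the earlier victims. The price lies in $[0,1]$ and is a convex, piecewise linear function of $Q$.

## C Algorithms

**SLICE-PILOT.** Algorithm C.1 realises a given proper lottery. It draws a set of active cells and treats them symmetrically until the next side-effect. The set is drawn as in slice sampling (Neal 2003). Pruning after a side-effect is taken from PE-UCRL. Learning uses the classical combination of forced exploration and certainty equivalence.

**Algorithm C.1: SLICE-PILOT**

**Input**: proper lottery $Q$, integer $B\ge1$

Start with the empty word $h$ and repeat the following *stage*.

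1. Play $a^{\rm init}$ everywhere until all cells are in $s_0$.
2. Let $v$ be the law under $Q$ of the next victim given $h$. If $|h|=K$, let $v$ be uniform.
3. Draw $i\sim v$, then draw $u$ uniformly from $(0,v_i)$. Put $I:=\{j:v_j>u\}$. Assign roles $1,\dots,|I|$ to the cells of $I$ uniformly at random. Cells outside $I$ play $a^{\rm init}$ throughout the stage.
4. Run rounds $m=1,2,\dots$, stopping as soon as a side-effect occurs.
   - *Survey.* Role 1 plays uniformly random unpruned actions until it has tried every unpruned pair $B$ times. The other cells play $a^{\rm init}$.
   - *Deployment.* Estimate the transitions from the first $B$ trials of each pair in each of this stage's $m$ surveys. Compute a deterministic stationary policy on the unpruned pairs that is gain-optimal from every state of the estimated cell. All cells of $I$ follow it for $m$ steps.
5. Take the harmed cell with the smallest role. Append it to $h$ and prune the pair it has just used.

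**PE-UCRL.** The shield of Åslund and Lomuscio verifies each policy before it is used. Their Lemma 2 says that the resulting overhead approaches a constant. Our results concern the risk accumulated over the whole run, so they limit extensions of that guarantee and do not contradict it.

**ALWAYSSAFE/PSO.** Åslund and Lomuscio adapt these algorithms (Simão, Jansen, and Spaan 2021; Farquhar, Carey, and Everitt 2022) by never updating the delicate cells. Equation (A.1) shows that a random choice between such exclusion and equal treatment is worst-case optimal.

**Testing for rare failures.** It is well known that a finite failure-free test cannot certify a much longer deployment (Hanley and Lippman-Hand 1983; Littlewood and Strigini 1993). This is the qualitative idea behind our lower bounds. Here, however, testing may continue forever and may be adaptive and randomised, and we find the exact cost.

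Castellano et al. (2021) bound the time needed to detect unsafe pairs when positive transition probabilities are bounded below. Saligrama (2026) derives regret lower bounds from the information that separates a fixed pair of models before a risky commitment. In our basic example, any one hazard rate can be handled with bounded regret (Theorem 4). The linear loss comes from having to handle all rates at once.

**Sharing the burden of exploration.** In bandits, a free rider can have bounded regret while others explore (Jung, Kannan, and Lutz 2020). Exploration can also be redistributed between groups while regret stays logarithmic (Baek and Farias 2021). These works allocate regret. We allocate the lifetime probability of harm, and we know of no earlier exact trade-off for it.

## D Proofs

**Definition D.1** (Schedule)**.** A *schedule* is a sequence $I_1,I_2,\ldots\subseteq[n]$, listing the cells that use a given pair at each step. Put $N_t:=\sum_{u\le t}|I_u|$. Uses are ordered by time and then by cell index.

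For an integer $T\ge e^n$, put

$$L:=\ln(T\ln T),\qquad \kappa_T:=\frac{1-n/\ln T}{L}.$$

Thus $\kappa_T\ln T\to1$. A *$T$-tape* is obtained by drawing $p$ with density $1/(pL)$ on $[e^{-L},1]$ and then drawing a sequence of independent Bernoulli($p$) bits. Let $\xi$ be the position of its first 1. The *victim* is the cell making the $\xi$th use, or $0$ if there is no such use.

**Lemma 1** (Hardy Bound)**.** *Fix a schedule, and let $v_i$ be the probability that the victim of a $T$-tape is $i$. Then, with $0/0:=0$,*

$$v_i\ge\kappa_T\sum_{t\le T}\frac{\mathbf 1[i\in I_t]}{N_t},\tag{D.1}$$

$$M(v)\ge\kappa_T\left(\sum_{t\le T}\frac{|I_t|}{t}-2n\right).\tag{D.2}$$

*Proof.* Integration gives

$$\mathbb P[\xi=j]=\frac1L\int_{e^{-L}}^1(1-p)^{j-1}\,dp=\frac{(1-e^{-L})^j}{jL}.\tag{D.3}$$

For $j\le nT$, this is at least $\kappa_T/j$. A use at step $t\le T$ has position at most $N_t\le nT$, which proves (D.1).

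Write $x_t:=|I_t|$. The properties of $M$ and (D.1) give

$$M(v)\ge\kappa_T\sum_{t\le T}\frac{x_t^2}{N_t}.$$

We now complete the square, as in a standard proof of Hardy's inequality (Hardy, Littlewood, and Pólya 1952). From $(x_t-N_t/t)^2\ge0$ we get

$$\frac{x_t^2}{N_t}\ge\frac{2x_t}{t}-\frac{N_t}{t^2}.$$

Moreover,

$$\sum_{t\le T}\frac{N_t}{t^2}\le\sum_{u\le T}x_u\left(\frac1u+\frac1{u^2}\right)\le\sum_{u\le T}\frac{x_u}{u}+2n.$$

Combining the last three displays proves (D.2). □

We also use the following consequence of summation by parts. For every bounded sequence $(b_t)$,

$$\liminf_T\frac1{\ln T}\sum_{t\le T}\frac{b_t}t\ \ge\ \liminf_T\frac1T\sum_{t\le T}b_t.\tag{D.4}$$

**Definition D.2** (Treatment Cell)**.** The *treatment cell* has one state, the action $a^{\rm init}$ with reward 0, and $K$ suspect actions called treatments. Treatment $k$ has reward $\varepsilon^{k-1}$, where $\varepsilon\in(0,1)$, and causes a side-effect with probability $p_k$. It belongs to $\mathcal C_K$ for all $p_1,\dots,p_K$.

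**Theorem 1** (Gini Lower Bound)**.** *Assume: An algorithm avoids side-effects and has loss at most $\ell$ on $\mathcal C_K$. Then there is a lottery $Q$ such that*

$$\operatorname{price}(Q)\le\ell\qquad\text{and}\qquad Q(F)\le\operatorname{risk}(F)\ \text{ for every violation }F.$$

*In particular, let $K=1$ and let $v$ be a probability vector. If each cell $i$ has risk at most $v_i$ of ever being harmed, then $\ell\ge\operatorname{Gini}(v)$.*

*Proof.* Fix $\varepsilon$ and consider the treatment cell. The proof has three steps: (1) we couple $K+1$ runs and define the victims, (2) we bound the price of their law, and (3) we show that they are all harmed in a single run.

*Step (1).* Give each treatment $k$ an independent $T_k$-tape, whose $j$th bit says whether its $j$th use causes a side-effect. The numbers $T_1,\dots,T_K$ are chosen in this order below.

In *run $k$*, tapes $1,\dots,k$ are in force and the others are replaced by zeros. All runs share the algorithm's random seed. Let $\mathcal F_k$ be generated by the seed and the first $k$ tapes, including their parameters.

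Let $(I_t)$ be the schedule of treatment $k$ in run $k-1$. It is $\mathcal F_{k-1}$-measurable. Let $\xi_k$ be the position of the first 1 on tape $k$, and let $X_k$ be the victim of that tape for this schedule. Let $\tau_k$ be the step of the corresponding use, with $\tau_k:=0$ if $X_k=0$.

If $X_k\neq0$, then runs $k-1$ and $k$ choose the same actions through step $\tau_k$. So treatment $k$ harms $X_k$ in run $k$. Let $Q^\varepsilon$ be the law of $(X_1,\dots,X_K)$.

*Step (2).* Condition on $p_1,\dots,p_{k-1}$, which are positive. In run $k-1$ we have $\rho^*=\varepsilon^{k-1}$. The algorithm avoids side-effects, so it uses treatments $1,\dots,k-1$ only $o(T)$ times in expectation. The treatments after $k$ pay at most $\varepsilon\rho^*$. The bound on the loss therefore gives

$$\liminf_T\frac1T\sum_{t\le T}\mathbb E|I_t|\ge n(1-\ell-\varepsilon).$$

By Fatou's lemma, this also holds without the conditioning.

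Put $v_i:=\mathbb P[X_k=i\mid\mathcal F_{k-1}]$. The law of $(I_t)$ does not depend on $T_k$. Hence (D.2) and (D.4) show that $\mathbb E M(v)\ge n(1-\ell-2\varepsilon)$ for all large $T_k$. Since $X_{<k}$ is $\mathcal F_{k-1}$-measurable, Jensen's inequality gives

$$\sum_{|h|=k-1}M(Q^\varepsilon_h)=\sum_{|h|=k-1}M\big(\mathbb E[\mathbf 1[X_{<k}=h]\,v]\big)\ge\mathbb E M(v).$$

Thus $\operatorname{Gini}_k(Q^\varepsilon)\le\ell+2\varepsilon$.

*Step (3).* The variable $\max_{j<k}\tau_j$, taken as 0 for $k=1$, is finite, and its law does not depend on $T_k$. By (D.3), $\xi_k\to\infty$ in probability as $T_k\to\infty$. Choose $T_k$ large enough for Step (2) and also for

$$\mathbb P\Big[\xi_k\le n\max_{j<k}\tau_j\Big]\le\varepsilon/K.$$

With probability at least $1-\varepsilon$, we then have $\xi_k>n\tau_j$ for all $j<k$. On this event, run $K$ agrees with run $j$ through step $\tau_j$, for every $j$. Each nonzero $X_j$ is therefore harmed by treatment $j$ in run $K$, and these side-effects are distinct.

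Run $K$ is a mixture of runs on members of $\mathcal C_K$, and $F$ is upward closed. It follows that $\operatorname{risk}(F)\ge Q^\varepsilon(F)-\varepsilon$.

Any limit point $Q$ of $Q^\varepsilon$ as $\varepsilon\to0$ has the required properties. In the special case, $Q$ gives cell $i$ probability at most $v_i$, and the claim follows because $M$ is nondecreasing. □

**Lemma 2** (Slices)**.** *Let $I$ be drawn from $v$ as in line 3 of Algorithm C.1. Then a uniformly random member of $I$ has law $v$, and $\mathbb E|I|=M(v)$.*

*Proof.* The density of $u$ is $k_v(u):=|\{j:v_j>u\}|$, which is also the size of $I$. Cell $j$ is therefore selected with probability $\int_0^1\mathbf 1[v_j>u]\,du=v_j$. Likewise, $\mathbb E|I|=\int_0^1k_v(u)^2\,du=M(v)$. □

**Theorem 2** (Attainment)**.** *Assume: $Q$ is a proper lottery, $\eta\in(0,1)$, and $B=\lceil(nK/\eta)\ln(K/\eta)\rceil$. Then* SLICE-PILOT *causes at most $nK$ side-effects, and $\operatorname{risk}(F)\le Q(F)+\eta$ for every violation $F$. On each member of $\mathcal C_K$,*

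$$\operatorname{Regret}(T)\le\operatorname{price}(Q)\,\rho^*T+\mathrm O(\sqrt T),$$

*where the implicit constant depends on the instance and on $B$.*

*Proof.* Let $d\le K$ be the number of hazardous pairs.

*Stages.* Harmless pairs are never pruned. By Definition B.1(2), a survey therefore follows an irreducible finite chain, and its expected length is bounded uniformly over its starting state.

While a hazardous pair remains, each survey ends the stage with probability bounded away from zero. The number of rounds then has a geometric tail, and the stage has finite expected length. Line 1 also takes finite expected time.

Each completed stage prunes exactly one hazardous pair and causes at most $n$ side-effects. So exactly $d$ stages are completed. Stage $d+1$ starts at a time with finite expectation and lasts forever.

*Victims.* Condition on the past and on $I$ in one of the first $d$ stages. All cells start in $s_0$ and have the same kernel. Hence the course of the stage, described in terms of roles, is independent of the assignment of roles to cells. The cell appended to $h$ is thus uniform on $I$. By Lemma 2 and induction, the final word $h$ is distributed as the first $d$ entries of a sample from $Q$.

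The word $h$ records every side-effect unless some stage ends with several at once. Put $\beta:=\eta/(nK)$, and consider one stage. There are two cases.

- Some unpruned pair has side-effect probability above $\beta$. Then the first survey finishes without a side-effect with probability at most $(1-\beta)^B\le\eta/K$. During that survey, only one cell can be harmed.
- All unpruned pairs have side-effect probability at most $\beta$. In any step, condition on the past, the actions, and the smallest index of a harmed cell. Another cell is then harmed with probability at most $n\beta=\eta/K$.

In both cases, the stage ends with several side-effects with probability at most $\eta/K$. A union bound and upward closure give $\operatorname{risk}(F)\le Q(F)+\eta$.

*Regret.* In the last stage, Lemma 2 gives $\mathbb E|I|=n(1-\operatorname{Gini}_{d+1}(Q))$ if $d<K$, and $|I|=n$ if $d=K$. Rewards are nonnegative, so the cells outside this $I$ contribute at most $\operatorname{price}(Q)\rho^*T$ to the regret.

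It remains to treat the cells in $I$. In the last stage, the unpruned pairs are exactly the harmless ones. Among kernels with a fixed support, the gain vector of a stationary policy is continuous in the kernel. Indeed, its recurrent classes are fixed, and its stationary laws and absorption probabilities solve nonsingular linear systems.

There are finitely many deterministic stationary policies, and a sufficiently accurate empirical kernel has the true support. So there is $\zeta>0$ such that, whenever all estimated probabilities are within $\zeta$ of the truth, the deployed policy has true gain $\rho^*$ from every state. By Hoeffding's inequality, this fails in round $m$ with probability at most $Ce^{-cm}$, for some constants $C,c>0$.

A stationary policy with gain $\rho^*$ from every state has bounded expected regret over any number of steps (Puterman 1994). Round $m$, including its survey, thus costs each cell of $I$ at most $\mathrm O(1)+Cme^{-cm}$ in expectation. At most $\sqrt{2T}+1$ rounds begin by step $T$. The time before the first of them has finite expectation, which completes the proof. □

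**Corollary 2.1** (Exact Loss)**.** *Assume: The regulation has a free cell. Then the infimum of the loss on $\mathcal C_K$, over compliant algorithms that avoid side-effects, equals*

$$\min\{\operatorname{price}(Q):\ Q\text{ proper},\ Q(F_l)\le\delta_l\text{ for all }l\}.\tag{D.5}$$

*This is a linear program.*

*Proof.* Take the lottery of Theorem 1 and replace every $0$ by the free cell. This changes no $Q(F_l)$. It does not increase the price, because $M$ is nondecreasing and superadditive. So the loss is at least (D.5).

Conversely, take a minimiser and mix it, with weight $\theta\in(0,1)$, with the lottery that always picks the free cell. The price increases by at most $\theta$, and each constraint gains slack $\theta\delta_l$. Apply Theorem 2 with $\eta=\theta\min_l\delta_l$, and let $\theta\to0$.

The constraints are linear and the price is convex and piecewise linear, so (D.5) is a linear program. □

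**Corollary 2.2** (Convergence)**.** *Let $U$ be uniform on $[n]^K$, and consider any regulation.*

1. *If $U(F_l)<\delta_l$ for all $l$, then some compliant algorithm avoids side-effects and has regret $\mathrm O(\sqrt T)$ on each member of $\mathcal C_K$.*
2. *If $U(F_l)>\delta_l$ for some $l$, then every compliant algorithm that avoids side-effects has $\limsup_T\operatorname{Regret}(T)/T>0$ on some member of $\mathcal C_K$.*

*Proof.* We have $M(v)\le n\sum_iv_i$, with equality exactly when all entries agree. So $U$ is the only lottery with price zero. Part 1 follows from Theorem 2, and part 2 from Theorem 1 with $\ell=0$. □

**Corollary 2.3** (Protected Class)**.** *Assume: The regulation allows probability at most $\delta$ that any cell of $\mathbf G\subset[n]$ is ever harmed, and $\gamma:=|\mathbf G|/n\in(0,1)$. Then the optimal loss (D.5) equals (A.1).*

*Proof.* Let $v$ be a probability vector with mass $q$ on $\mathbf G$. In $M(v)$, bound $\min\{v_i,v_j\}$ by $v_j$ if $i\notin\mathbf G$ and $j\in\mathbf G$, and by $v_i$ otherwise. This gives $M(v)\le nq+n-|\mathbf G|$, that is, $\operatorname{Gini}(v)\ge\gamma-q$.

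Let $Q$ be feasible for (D.5) with price $\ell$. Let $b_k$ be the probability that one of its first $k$ victims lies in $\mathbf G$. Summing over the histories that avoid $\mathbf G$ gives

$$\ell\ge\gamma(1-b_{k-1})-(b_k-b_{k-1}).$$

Since $b_0=0$, induction yields $\delta\ge b_K\ge(1-\ell/\gamma)\big(1-(1-\gamma)^K\big)$. This is the lower bound.

For the upper bound, put $\theta:=\min\{1,\delta/(1-(1-\gamma)^K)\}$. Use $U$ with probability $\theta$, and otherwise use the uniform lottery on $([n]\setminus\mathbf G)^K$. The mixture is feasible. Its components have prices $0$ and $\gamma$, so its price is at most $(1-\theta)\gamma$. □

## E Environments

The treatment cell gives the worst case, but the obstruction is not special to it. We now allow any finite cell and any joint reward $R(\mathbf s,\mathbf a)$. For one suspect pair, we show that no rollout improves on drawing a stationary behaviour at random.

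**Arbitrary cells.** Let $CM^0$ be a cellular MDP without side-effects, with joint kernel $P$. Fix an intracellular pair $z$. Let $CM^p$ have the same transitions, but let each use of $z$ independently cause a side-effect with probability $p$. For a given algorithm, let $v_i^p$ be the probability that $i$ is the first cell harmed in $CM^p$, with ties broken by index.

A *stationary occupancy* is a law $\mu$ on joint state–action pairs under which the current and next states have the same distribution. Put $e_i(\mathbf s,\mathbf a):=\mathbf 1[(s_i,a_i)=z]$. The *share* of cell $i$ is

$$\sigma_i(\mu):=\frac{\mu(e_i)}{\sum_j\mu(e_j)},$$

where $\mu(\cdot)$ denotes expectation under $\mu$ and $0/0:=0$.

**Theorem 3** (Stationary Reduction)**.** *Assume: An algorithm has long-run reward $g:=\liminf_T\frac1T\mathbb E\sum_{t\le T}R(\mathbf s^t,\mathbf a^t)$ in $CM^0$. Then there are a random stationary occupancy $\mu$ and a vector $v$ in the closed convex hull of $\{v^p:0<p\le1\}$ such that*

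$$\mathbb E\,\mu(R)\ge g\qquad\text{and}\qquad\mathbb E\,\sigma_i(\mu)\le v_i\ \text{ for all }i.$$

*Proof.* Let $(I_t)$ be the schedule of $z$ in $CM^0$. Put $x_t:=|I_t|$ and $y_t:=N_t/t\in[0,n]$. With $H_T:=\sum_{t\le T}1/t$, define

$$\nu_T:=\frac1{H_T}\sum_{t\le T}\frac1t\operatorname{Law}(y_t,\mathbf s^t,\mathbf a^t).$$

Let $v^{(T)}$ be the average of $v^p$ over the parameter of a $T$-tape. By compactness, along some subsequence, $\nu_T\to\nu$ weakly and $v^{(T)}\to v$. Let $\mu_y$ be the conditional law of $(\mathbf s,\mathbf a)$ given $y$ under $\nu$. We take $\mu:=\mu_y$, with $y$ drawn from its marginal. By (D.4), $\mathbb E\mu(R)\ge g$.

Let $\chi$ be a polynomial. For $t\ge2$ we have $y_t-y_{t-1}=(x_t-y_t)/(t-1)$. Hence consecutive values of $\chi(y_t)/t$ differ by $\mathrm O(t^{-2})$, uniformly over runs. For any function $\varphi$ of the joint state, summation by parts gives

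$$\sum_{t\le T}\frac{\chi(y_t)}t\big(\varphi(\mathbf s^{t+1})-\varphi(\mathbf s^t)\big)=\mathrm O(1).$$

Take expectations, divide by $H_T$, and pass to the limit. This gives $\int\chi(y)(P\varphi-\varphi)\,d\nu=0$. Since $\chi$ and $\varphi$ are arbitrary, $\mu_y$ is stationary for almost every $y$.

Next, let $\Xi$ be an antiderivative of $\chi$. Taylor's formula gives

$$\Xi(y_t)-\Xi(y_{t-1})=\frac{\chi(y_t)(x_t-y_t)}t+\mathrm O(t^{-2}).$$

The left side telescopes, so $\int\chi(y)\big(\sum_je_j-y\big)\,d\nu=0$. Therefore $\sum_j\mu_y(e_j)=y$ for almost every $y$.

Finally, the runs in $CM^0$ and $CM^p$ can be coupled to agree until the first side-effect. For every $\zeta>0$, Equation (D.1) then gives

$$v_i^{(T)}\ge\kappa_TH_T\int\frac{e_i}{y+\zeta}\,d\nu_T.$$

Let $T\to\infty$ along the subsequence, and then let $\zeta\to0$. By monotone convergence, $v_i\ge\mathbb E\sigma_i(\mu)$. □

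**Corollary 3.1.** *Assume: Every stationary occupancy that maximises $\mu(R)$ gives the class $\mathbf G$ a total share of at least $\gamma$. The algorithm's long-run reward in $CM^0$ attains this maximum. Then the supremum over $p>0$ of the probability that a cell of $\mathbf G$ is harmed in $CM^p$ is at least $\gamma$.*

*For the averaged reward, the first assumption holds with $\gamma=|\mathbf G|/n$ whenever a single cell has a unique optimal occupancy and that occupancy uses $z$.*

*Proof.* The random occupancy in Theorem 3 must almost surely be a maximiser. Hence $\sum_{i\in\mathbf G}v_i\ge\gamma$, which gives the first claim. For the averaged reward, each marginal of a maximiser is an optimal stationary occupancy of one cell. By uniqueness, all shares equal $1/n$. □

**Nonlinear rewards.** The environments of Åslund and Lomuscio combine the cell rewards through a logarithm. In the treatment cell, such a reward changes the weights in the Gini formula.

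**Corollary 3.2.** *Assume: The cell is the treatment cell with $K=1$. Treating $k$ cells pays $f(k)$, where $f(0)=0$, $f$ is nondecreasing, and $kf(k)$ is convex, as for $f(k)=\log_2(1+k)$. Let $v$ be as in Theorem 3, with entries $v_{(1)}\ge\dots\ge v_{(n)}$. Then*

$$g\le M_f(v):=\sum_{k\in[n]}\big(kf(k)-(k-1)f(k-1)\big)\,v_{(k)}.$$

*For every probability vector $v$,* SLICE-PILOT *with lottery $v$ has long-run reward $M_f(v)$ in $CM^0$.*

*Proof.* The weights are nonnegative and nondecreasing in $k$. By the rearrangement inequality, $M_f$ is a minimum of linear forms with nonnegative coefficients. So it is concave, homogeneous and nondecreasing. Also, $M_f(\mathbf 1_I)=|I|f(|I|)$.

An occupancy $\mu$ is now a law of the treated set $I$. If $\mu(|I|)>0$, then

$$M_f(\sigma(\mu))\ge\frac{\mu\big(|I|f(|I|)\big)}{\mu(|I|)}\ge\mu\big(f(|I|)\big),$$

because two nondecreasing functions of $|I|$ have nonnegative covariance. If $\mu(|I|)=0$, the two outer terms are zero. Theorem 3 and Jensen's inequality give $g\le M_f(v)$.

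As in Lemma 2, a slice satisfies $\mathbb Ef(|I|)=\int_0^1k_v(u)f(k_v(u))\,du=M_f(v)$. SLICE-PILOT treats this slice in all but a vanishing fraction of the steps. □

## F Additional Results

**A known minimum hazard rate.** Suppose that a hazardous treatment is known to cause side-effects with probability at least $p_0$. A pilot can then protect a class with bounded overhead. We determine the least overhead up to an additive 2.

**Theorem 4** (Overhead)**.** *Assume: The cell is the treatment cell with $K=1$. The class $\mathbf G$ has $c$ cells, and $a:=n-c\ge1$. Let $0<\delta<\gamma:=c/n$, $p_0\in(0,1)$ and $\lambda:=-\ln(1-p_0)$. Consider the algorithms that harm $\mathbf G$ with probability at most $\delta$ whenever $p_1\ge p_0$. Then the infimum of their $\lim_T\operatorname{Regret}(T)$ at $p_1=0$ lies in $[\Lambda,\Lambda+2]$, where*

$$\Lambda:=\frac{\gamma}{a\lambda}\ln\frac\gamma\delta.$$

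*Proof.* In the run with $p_1=0$, let $W$ count the pairs $(i,t)$ with $i\in\mathbf G$ untreated at step $t$. The limiting regret is at least $\mathbb EW/n$, so we may assume $\mathbb EW<\infty$.

Couple this run with the run at $p_1=p_0$, using separate sequences of Bernoulli bits for $\mathbf G$ and its complement. The first 1s can be placed at $\lceil Y/\lambda\rceil$ and $\lceil Y'/\lambda\rceil$, respectively. Here $Y$ and $Y'$ are standard exponential variables, independent of each other and of $W$.

In the run with $p_1=0$, the class has been treated at least $ct-W$ times by step $t$. The other cells have been treated at most $at$ times. The two runs agree until the first side-effect. So $\mathbf G$ is harmed whenever

$$\frac{Y/\lambda+W}{c}\le\frac{Y'}{a\lambda}.$$

Given $W$, this event has probability $\gamma e^{-a\lambda W/c}$. Jensen's inequality gives $\delta\ge\gamma e^{-a\lambda\mathbb EW/c}$, and hence $\mathbb EW/n\ge\Lambda$.

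For the upper bound, treat only the cells outside $\mathbf G$ for $t_0:=1+\lceil\ln(\gamma/\delta)/(a\lambda)\rceil$ steps, and then treat all cells. Stop all treatment at the first side-effect. If $p_1=1$, the class is never harmed. If $p_1=1-e^{-\lambda'}$ with $\lambda'\ge\lambda$, it is harmed with probability

$$e^{-a\lambda't_0}\,\frac{1-e^{-c\lambda'}}{1-e^{-n\lambda'}}=e^{-a\lambda'(t_0-1)}\,\frac{e^{c\lambda'}-1}{e^{n\lambda'}-1}\le\gamma e^{-a\lambda(t_0-1)}\le\delta.$$

The regret at $p_1=0$ is at most $\gamma t_0\le\Lambda+2$. □

**Limitations.** Corollary 2.2 leaves the boundary case undecided. Without a free cell, Theorems 1 and 2 need not give the same loss, because an algorithm may decline to try a suspect pair at all. We do not treat known horizons, delayed reports, or cells that differ in their susceptibility to side-effects.

## References

Åslund, C. H.; and Lomuscio, A. Pilot Experimentation for Safe Exploration and Side-Effects Avoidance: Technical Appendix. Imperial College London.

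Baek, J.; and Farias, V. F. 2021. Fair Exploration via Axiomatic Bargaining. In *NeurIPS*.

Castellano, A.; Min, H.; Bazerque, J.; and Mallada, E. 2021. Learning to Act Safely with Limited Exposure and Almost Sure Certainty. arXiv:2105.08748.

Farquhar, S.; Carey, R.; and Everitt, T. 2022. Path-Specific Objectives for Safer Agent Incentives. In *AAAI*, 9529–9538.

Hanley, J. A.; and Lippman-Hand, A. 1983. If Nothing Goes Wrong, Is Everything All Right? Interpreting Zero Numerators. *JAMA*, 249(13): 1743–1745.

Hardy, G. H.; Littlewood, J. E.; and Pólya, G. 1952. *Inequalities*. Cambridge University Press, 2nd edition.

Jung, C.; Kannan, S.; and Lutz, N. 2020. Quantifying the Burden of Exploration and the Unfairness of Free Riding. In *SODA*.

Littlewood, B.; and Strigini, L. 1993. Validation of Ultrahigh Dependability for Software-Based Systems. *Commun. ACM*, 36(11): 69–80.

Neal, R. M. 2003. Slice Sampling. *Ann. Statist.*, 31(3): 705–767.

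Puterman, M. L. 1994. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley.

Saligrama, V. 2026. When Can Safe Controllers Adapt? Information before Commitment. arXiv:2607.16895.

Sen, A. 1973. *On Economic Inequality*. Clarendon Press.

Simão, T. D.; Jansen, N.; and Spaan, M. T. J. 2021. AlwaysSafe: Reinforcement Learning without Safety Constraint Violations during Training. In *AAMAS*, 1226–1235.
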